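# A Short Completeness Proof for a Logic of Responsibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ramírez Abarca's bi-valued intentional epistemic act-utilitarian stit theory (bi-valued *IEAUST*) combines agency, knowledge, intention, and two kinds of obligation. I give a short, self-contained proof that his system $\Lambda_R'$ is sound and complete for it, where intentions are non-empty open sets. The countermodel is read off a finite Boolean algebra of formulas, and a single lemma handles intention and both obligations. The proof covers the semantics for finite choice as well as the semantics for arbitrary choice. It also shows that the bi-valued logic has the finite model property and is decidable.

## 1 Introduction

Judgments of responsibility draw on several things at once. Suppose that a nurse harms a patient by administering a mislabeled drug. Before blaming her, we ask what she did, what she knew, what she intended, and what she ought to have done, both given the facts and given her information.

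Ramírez Abarca [1] expresses all of these in one stit logic. His main result, Theorem 4.4, says that a Hilbert system $\Lambda_R'$ is sound and complete for branching-time models with two value functions. The completeness argument, which is the only one I know of, introduces a second, relational semantics and builds a canonical model for it. It then transfers the dominance orderings, the intentions, and the truth of formulas back to branching time. Its truth lemma and transfer lemmas are imported from two earlier papers with Broersen [2, 3].

The goal of this paper is a direct proof, using only elementary facts about **S5** and Boolean algebras. It has three ingredients.

- **One finite algebra.** The points of the countermodel are the atoms of a finite algebra of formulas closed under historical necessity. Moments, actions, and epistemic relations come from its subalgebras. This replaces maximal consistent sets and existence lemmas.
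- **One lemma for three modalities.** Each of the two obligations, and intention, is determined by a least set, which I call its *core*. An intention then needs a topology with at most three open sets.
- **Values that count.** The value of a history is the number of agents who act within their cores. Both dominance orderings then reduce to a comparison of 0 with 1.

The origins of these devices are discussed in Section 4. The rest is organized as follows.

- Section 2 recalls the logic.
- Section 3 gives the proof system and states the theorem.
- Appendix A proves soundness and then completeness.

## 2 A Logic of Responsibility

### 2.1 Syntax & Semantics

The definitions are those of [1], phrased in terms of sets of indices.

**Definition 2.1 (Syntax).** Fix a finite set $Ags$ of agents and a countable set $P$ of letters. With $p\in P$ and $\alpha\in Ags$, the formulas are
$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[\alpha]\phi\mid K_\alpha\phi\mid I_\alpha\phi\mid\odot_\alpha\phi\mid\odot^{\mathcal S}_\alpha\phi .$$
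The modalities express historical necessity, agency, knowledge, intention, objective obligation, and subjective obligation. As usual, $\Diamond=\neg\Box\neg$.

**Definition 2.2 (Bi-valued *kiobt*-models).** A model consists of the following.

- A non-empty set of *moments* with a strict partial order $\sqsubset$ that does not branch backward. *Histories* are maximal chains, and *indices* are pairs $\langle m,h\rangle$ with $m\in h$. I identify a moment with the set of its indices.

- For each agent $\alpha$, a partition of each moment into *actions* of $\alpha$, such that:
  - $\mathtt{(NC)}$ histories that share a moment after $m$ belong to the same action at $m$;
  - $\mathtt{(IA)}$ actions at one moment, one for each agent, always have a common index.

- For each $\alpha$, an equivalence relation $\sim_\alpha$ on indices, whose classes I call *knowledge cells*, such that:
  - $\mathtt{(OAC)}$ each action $L$ of $\alpha$ lies in one knowledge cell $k(L)$ of $\alpha$;
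  - $\mathtt{(Unif\text{-}H)}$ if two moments meet a common knowledge cell of $\alpha$, written $m\sim_\alpha m'$, then they meet the same knowledge cells of $\alpha$.

  The (ex ante) *information set* of $\alpha$ at an index is the union of the moments that meet its knowledge cell.

- For each $\alpha$ and each information set of $\alpha$, a topology on that set in which any two non-empty open sets meet. This combines conditions $\mathtt{(KI)}$ and $\mathtt{(CI)}$ of [1].

- Two real-valued functions $\mathbf{Value}_{\mathcal O}$ and $\mathbf{Value}_{\mathcal S}$ on histories. An index has the values of its history.

- A valuation $\mathcal V$ that assigns a set of indices to each letter.

A model is *finite-choice* if each agent has finitely many actions at each moment.

A *state* of $\alpha$ at $m$ is an intersection, taken inside $m$, of one action of each other agent. Write $X\le_{\mathcal O}Y$ if no index in $X$ has greater $\mathbf{Value}_{\mathcal O}$ than any index in $Y$, and define $\le_{\mathcal S}$ likewise. For actions $L,L'$ of $\alpha$ at $m$, put:

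- $L\preceq L'$ iff $L\cap S\le_{\mathcal O}L'\cap S$ for every state $S$ of $\alpha$ at $m$;
- $L\preceq_s L'$ iff $k(L)\cap S\le_{\mathcal S}k(L')\cap S$ for every $m'\sim_\alpha m$ and every state $S$ of $\alpha$ at $m'$.

Here $k(L)\cap m'$ is the epistemic cluster $[L]^{m'}_\alpha$ of [1]. For either ordering, $L\prec L'$ means $L\preceq L'$ and $L'\not\preceq L$. An action is *optimal* if nothing is strictly above it.

**Definition 2.3 (Evaluation rules).** Let $\|\phi\|$ be the set of indices where $\phi$ holds. Letters and Boolean connectives are evaluated as usual. At an index $x$ of a moment $m$:

- $\Box\phi$, $[\alpha]\phi$, and $K_\alpha\phi$ hold iff $\|\phi\|$ includes, respectively, the moment, the action of $\alpha$, and the knowledge cell of $\alpha$ that contain $x$.
- $I_\alpha\phi$ holds iff $\|\phi\|$ includes a non-empty open subset of $\alpha$'s information set at $x$.
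- For $\odot_\alpha\phi$, order $\alpha$'s actions at $m$ by $\preceq$, and call $L$ *good* if $L\subseteq\|\phi\|$. For $\odot_\alpha^{\mathcal S}\phi$, order them by $\preceq_s$, and call $L$ *good* if $k(L)\subseteq\|\phi\|$. The truth condition is then one of the following.
  - *Optimality rule*, for finite-choice models: every optimal action is good.
  - *General rule*, for arbitrary models: for every $L$ that is not good, there is $L'\succ L$ such that $L'$ and all $L''\succeq L'$ are good.

The body of [1] states the optimality rule, while its appendix uses the general rule, which goes back to Horty [4]. I treat both.

Two slips in [1] have been corrected above. First, its displayed clause for $I_\alpha$ omits "non-empty." Its Definition 3.2 takes intentions to be non-empty, and without that word $I_\alpha\bot$ would be valid. Second, two misprinted superscripts ($m''$ in its Definition 3.3, and the one on $\mathbf{State}$ in the subjective ordering of its Section 4) are read as $m'$, in agreement with its appendix.

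### 2.2 Scopes & Cells

By $\mathtt{(Unif\text{-}H)}$, the relation $\sim_\alpha$ on moments is an equivalence relation, and the information sets are the unions of its classes. Hence, for each agent:

> $(\dagger)$ The information sets partition the indices. Each is a union of moments and a union of knowledge cells. Inside an information set, every knowledge cell meets every moment.

Conversely, if some partition has these properties, then a knowledge cell meets exactly the moments in its block. So $\mathtt{(Unif\text{-}H)}$ holds, and the blocks are the information sets.

From now on, $\Delta$ ranges over the modalities in the table below. Each has its own *scopes*, *cells*, and auxiliary operator $G_\Delta$. Every scope is a union of cells.

| $\Delta$ | Scopes | Cells | $G_\Delta\phi$ |
|---|---|---|---|
| $\odot_\alpha$ | moments | actions of $\alpha$ | $[\alpha]\phi$ |
| $\odot^{\mathcal S}_\alpha$ | information sets of $\alpha$ | knowledge cells of $\alpha$ | $K_\alpha\phi$ |
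| $I_\alpha$ | information sets of $\alpha$ | singletons | $\phi$ |

## 3 Axiomatization

**Definition 3.1 (The system $\Lambda_R'$ of [1]).** The axioms are the classical tautologies, the **S5** schemata for $\Box$, $[\alpha]$, and $K_\alpha$, the **KD** schemata for $I_\alpha$, the **K** schemata $(A1)$ for $\odot_\alpha$ and $(A5)$ for $\odot_\alpha^{\mathcal S}$, and the following. In $(IA)$ the agents are distinct.

$$\begin{array}{ll|ll}
\Box\phi\to[\alpha]\phi&(SET)&\bigwedge_i\Diamond[\alpha_i]\phi_i\to\Diamond\bigwedge_i[\alpha_i]\phi_i&(IA)\\
K_\alpha\phi\to[\alpha]\phi&(OAC)&\Diamond K_\alpha\phi\to K_\alpha\Diamond\phi&(Unif\text{-}H)\\ \hline
\Box\phi\to\odot_\alpha\phi&(A2)&K_\alpha\Box\phi\to\odot^{\mathcal S}_\alpha\phi&(SuN)\\
\odot_\alpha\phi\to\Box\odot_\alpha\phi&(A3)&\odot^{\mathcal S}_\alpha\phi\to K_\alpha\Box\odot^{\mathcal S}_\alpha\phi&(s.Cl)\\
\odot_\alpha\phi\to\odot_\alpha[\alpha]\phi&(A4)&\odot^{\mathcal S}_\alpha\phi\to\odot^{\mathcal S}_\alpha K_\alpha\phi&(A6)\\
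\odot_\alpha\phi\to\Diamond[\alpha]\phi&(Oic)&\odot^{\mathcal S}_\alpha\phi\to\Diamond K_\alpha\phi&(s.Oic)\\ \hline
\Box K_\alpha\phi\to I_\alpha\phi&(InN)&I_\alpha\phi\to\Box K_\alpha I_\alpha\phi&(KI)
\end{array}$$

The rules are Modus Ponens, Substitution, and Necessitation for each modality.

**Theorem 3.2 (Soundness & Completeness of $\Lambda_R'$).** *For every formula $\phi$, the following are equivalent.*

1. *$\phi$ is provable in $\Lambda_R'$.*
2. *$\phi$ is valid on all bi-valued kiobt-models, under the general rule.*
3. *$\phi$ is valid on all finite-choice bi-valued kiobt-models, under the optimality rule.*

*Moreover, every unprovable formula fails, under both rules, in some finite model, and $\Lambda_R'$ is decidable.*

The proof is in Appendix A.

## 4 Conclusion

Completeness of bi-valued *IEAUST* comes down to choosing a finite algebra, taking least sets in it, and counting agents. The completeness theorem itself is Ramírez Abarca's [1]. What this paper adds is the direct proof, together with finite countermodels and decidability.

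The tools have a history. Extracting finite models from finite Boolean subalgebras goes back to McKinsey [8]. Closing under one **S5** operator in order to preserve commutation is familiar from two-dimensional cylindric algebras [9] and from filtrations for products with **S5** [10]. For the fragment with only agency and objective obligation, Murakami [5] proved completeness and the finite model property. Van Berkel and Lyon [6, 7] describe objective obligation by non-empty sets of ideal choices, and in [6] they turn such sets into utilities. Cores extend this idea to subjective obligation and intention. The counting values are a variant of the values in [1], which record only whether all agents comply.

The question in [1] of whether $\Lambda_R$, with the extra axiom $(ConSO)$, is complete for models with a single value function is not addressed here.

## Appendix A. Metalogic Results for Bi-valued *IEAUST*

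### A.1 Soundness

Let $\Delta$ be one of $\alpha$'s two obligations, and let $e$ be a scope. A *state in $e$* is a state of $\alpha$ at a moment included in $e$. For cells $q,r\subseteq e$, put
$$q\preceq r\quad\text{iff}\quad q\cap S\le r\cap S\ \text{ for every state $S$ in $e$},$$
using the value function that belongs to $\Delta$.

**Lemma A.1.** *Every cell in $e$ meets every state in $e$, and $\preceq$ is transitive. At any index of $e$, either rule for $\Delta\phi$ may be applied to the cells in $e$ instead of to actions, where a cell is good iff it is included in $\|\phi\|$.*

*Proof.* A cell in $e$ includes an action of $\alpha$ at each moment in $e$. For knowledge cells this follows from $(\dagger)$ and $\mathtt{(OAC)}$. By $\mathtt{(IA)}$, the cell therefore meets every state in $e$. Transitivity follows, because $X\le Y\le Z$ implies $X\le Z$ when $Y\ne\emptyset$.

For $\odot_\alpha$, the last claim is the definition. For $\odot_\alpha^{\mathcal S}$, the map $L\mapsto k(L)$ takes the actions at any moment in $e$ onto the cells in $e$, and it preserves and reflects both the ordering and goodness. ∎

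**Lemma A.2.** *For each $\Delta$ and each scope $e$, there is a proper filter on the set of cells in $e$ such that, at every index of $e$, $\Delta\phi$ holds iff the set of cells in $e$ included in $\|\phi\|$ belongs to the filter.*

*Proof.* For $I_\alpha$, take the filter generated by the non-empty open sets, identifying points with singletons. For an obligation under the optimality rule, take the supersets of the set of optimal cells. This set is non-empty, since $\prec$ is a strict partial order on finitely many cells.

For the general rule, put ${\uparrow}q=\{q\}\cup\{r: q\preceq r\}$. By transitivity, $r\in{\uparrow}q$ implies ${\uparrow}r\subseteq{\uparrow}q$. The rule says, of the set $Y$ of good cells, that every $q\notin Y$ has some $r\succ q$ with ${\uparrow}r\subseteq Y$. This is equivalent to:
$$\text{every $q$ has some $r\in{\uparrow}q$ with ${\uparrow}r\subseteq Y$.}\tag{$*$}$$
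Indeed, given the rule, take $r=q$ if ${\uparrow}q\subseteq Y$, and otherwise apply the rule to a member of ${\uparrow}q\setminus Y$. Conversely, if $q\notin Y$ and $r$ is as in $(*)$, then $q\notin{\uparrow}r$, so $q\prec r$.

Property $(*)$ holds for the set of all cells, fails for $\emptyset$, and passes to supersets. Suppose it holds for $Y$ and $Z$. Given $q$, choose $r\in{\uparrow}q$ with ${\uparrow}r\subseteq Y$, and then $s\in{\uparrow}r$ with ${\uparrow}s\subseteq Z$. Then $s\in{\uparrow}q$ and ${\uparrow}s\subseteq Y\cap Z$. So the sets satisfying $(*)$ form a proper filter. ∎

**Proposition A.3 (Soundness).** *Every theorem of $\Lambda_R'$ is valid, under either rule.*

*Proof.* The **S5** schemata, $(SET)$, $(IA)$, and $(OAC)$ are immediate from Definition 2.2. If $\Diamond K_\alpha\phi$ holds, then $\|\phi\|$ includes a knowledge cell in the current information set. By $(\dagger)$, $\Diamond\phi$ then holds throughout that set, which gives $(Unif\text{-}H)$.

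Also by $(\dagger)$, both $\Box K_\alpha\phi$ and $K_\alpha\Box\phi$ say that $\phi$ holds throughout the information set. The remaining schemata now follow from Lemma A.2.

- Filters are closed under intersections and supersets. This gives **K** for each $\Delta$.
- If $\phi$ holds throughout the scope, then $\Delta\phi$ holds. This gives $(A2)$, $(SuN)$, $(InN)$, and Necessitation for $\Delta$.
- The truth value of $\Delta\phi$ is constant on each scope. This gives $(A3)$, $(s.Cl)$, and $(KI)$.
- A cell included in $\|\phi\|$ is included in $\|G_\Delta\phi\|$. This gives $(A4)$ and $(A6)$.
- The filter is proper, so $\Delta\phi$ implies that $\|\phi\|$ includes a cell in the scope. This gives $\neg I_\alpha\bot$, and hence **D**. For an obligation, that cell meets the current moment, which gives $(Oic)$ and $(s.Oic)$.

Modus Ponens and Necessitation for the **S5** operators preserve validity. Substitution adds no theorems, because the axioms are schemata. ∎

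### A.2 Completeness

Identify provably equivalent formulas. They form a Boolean algebra in which $a\le b$ means that $a\to b$ is provable. Every modality is monotone and preserves finite meets.

For an **S5** operator $G$, call $a$ *$G$-fixed* if $Ga=a$. By the **T** axiom, it is enough that $a\le Ga$. I use two standard facts about **S5**: the $G$-fixed elements form a Boolean subalgebra containing every $Ga$, and $G(a\vee c)=Ga\vee c$ whenever $c$ is $G$-fixed.

Fix a consistent formula $\phi$. Let $B_0$ be the Boolean subalgebra generated by the subformulas of $\phi$, together with $G_\Delta\psi$ for each subformula $\Delta\psi$. Let $B$ be the Boolean subalgebra generated by $B_0\cup\{\Box b:b\in B_0\}$.

Then **$B$ is finite and closed under $\Box$**, and hence under $\Diamond$. Indeed, each member of $B$ is a finite meet of elements $b\vee c$, where $b\in B_0$ and $c\in B$ is $\Box$-fixed, and $\Box(b\vee c)=\Box b\vee c\in B$. The other modalities may lead out of $B$, and inequalities involving them are read in the algebra of all formulas.

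Let $W$ be the set of atoms of $B$, and identify each member of $B$ with the set of atoms below it. The minimal non-empty members of any subalgebra of $B$ partition $W$, and the subalgebra consists of the unions of these blocks. Name the blocks as follows.

| Members of $B$ fixed by | Blocks |
|---|---|
| $\Box$ | moments |
| $[\alpha]$ | actions of $\alpha$ |
| $K_\alpha$ | knowledge cells of $\alpha$ |
| both $\Box$ and $K_\alpha$ | information sets of $\alpha$ |

Scopes and cells in $W$ are then given by the table in Section 2.2.

**Lemma A.4 (Frame conditions).** *Every action lies in a moment, and the blocks satisfy $\mathtt{(OAC)}$, $\mathtt{(IA)}$, and $(\dagger)$.*

*Proof.* By $(SET)$ and $(OAC)$, every element fixed by $\Box$ or by $K_\alpha$ is fixed by $[\alpha]$. So the moments, and $\alpha$'s knowledge cells, are unions of actions of $\alpha$.

Let $m$ be a moment, and choose an action $L_\alpha\le m$ for each $\alpha$. Then $\Diamond L_\alpha$ is a non-empty $\Box$-fixed member of $B$ below $\Diamond m=m$, so it equals $m$. Since $L_\alpha=[\alpha]L_\alpha$, axiom $(IA)$ gives
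$$m\le\bigwedge_\alpha\Diamond L_\alpha\le\Diamond\bigwedge_\alpha L_\alpha .$$
As $\Diamond\bot=\bot$, the chosen actions have a common point.

An information set $e$ of $\alpha$ is a union of moments and a union of knowledge cells by definition. Let $k\le e$ be a knowledge cell. By $(Unif\text{-}H)$,
$$\Diamond k=\Diamond K_\alpha k\le K_\alpha\Diamond k .$$
So $\Diamond k$ is a non-empty member of $B$, fixed by both $\Box$ and $K_\alpha$, and below $\Diamond e=e$. Hence $\Diamond k=e$. If $k$ missed a moment $m\le e$, we would get $m\le\Diamond k\le\Diamond\neg m=\neg m$, which is impossible. ∎

**Lemma A.5 (Cores).** *For each $\Delta$ and each scope $e$, there is a non-empty union of cells $c_\Delta(e)\subseteq e$ such that, for every subformula $\Delta\psi$ of $\phi$ and every $x\in e$,*
$$x\le\Delta\psi\quad\text{iff}\quad c_\Delta(e)\le\psi .$$

*Proof.* The axioms supply the same four facts for all three modalities.

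1. $e\le\Delta e$, by $(A2)$, $(SuN)$, or $(InN)$.
2. $\Delta\bot=\bot$, by $(Oic)$, $(s.Oic)$, or **D**.
3. $\Delta a\le\Delta G_\Delta a$, by $(A4)$, $(A6)$, or trivially.
4. If $\Delta a\in B$, then it is a union of scopes, by $(A3)$, $(s.Cl)$, or $(KI)$. For the last two, note that $K_\alpha\Box d$ and $\Box K_\alpha d$ are both below $\Box d\wedge K_\alpha d$.

Let $c=c_\Delta(e)$ be the meet of all unions of cells $b\in B$ such that $e\le\Delta b$. There are finitely many such $b$, and $e$ is among them by (1). So $c$ is a union of cells, $c\le e$, and $e\le\Delta c$. By (2), $c$ is non-empty.

If $c\le\psi$, then $x\le e\le\Delta c\le\Delta\psi$. Conversely, if $x\le\Delta\psi$, then $e\le\Delta\psi\le\Delta G_\Delta\psi$ by (4) and (3). Since $G_\Delta\psi$ belongs to $B$ and is a union of cells, $c\le G_\Delta\psi\le\psi$. ∎

Write $C_\Delta$ for the union of the cores $c_\Delta(e)$ over all scopes $e$.

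**Definition A.6 (The model $\mathcal M$).** Take the moments defined above, and add a new moment $\ell_x$ for each $x\in W$. The order consists of the pairs $m\sqsubset\ell_x$ with $x\in m$. The histories are thus the sets $h_x=\{m,\ell_x\}$ with $x\in m$. Identify $x$ with the index $\langle m,h_x\rangle$.

On $W$, use the actions and knowledge cells defined above. Give each information set $e$ of $\alpha$ the topology $\{\emptyset,\,c_{I_\alpha}(e),\,e\}$. Each remaining index $\langle\ell_x,h_x\rangle$ forms an action, a knowledge cell, and an information set by itself, with its only possible topology. Finally, put $\mathcal V(p)=\{x\in W:x\le p\}$ and
$$\mathbf{Value}_{\mathcal O}(h_x)=\big|\{\alpha: x\in C_{\odot_\alpha}\}\big|,\qquad \mathbf{Value}_{\mathcal S}(h_x)=\big|\{\alpha: x\in C_{\odot^{\mathcal S}_\alpha}\}\big|.$$

This is a finite bi-valued *kiobt*-model. Condition $\mathtt{(NC)}$ holds because distinct histories share no $\ell_x$. Lemma A.4 gives $\mathtt{(IA)}$, $\mathtt{(OAC)}$, and $(\dagger)$. By the converse noted after $(\dagger)$, $\mathtt{(Unif\text{-}H)}$ holds and the information sets are the intended ones. Non-empty open sets meet because cores are non-empty.

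**Lemma A.7.** *Let $e\subseteq W$ be a scope of $\Delta$, let $x\in e$, and let $\psi$ be any formula. Under either rule, $\mathcal M,x\models\Delta\psi$ iff $c_\Delta(e)\subseteq\|\psi\|$.*

*Proof.* For $I_\alpha$, the core is the least non-empty open set.

Let $\Delta$ be an obligation of $\alpha$. For a cell $q\subseteq e$, put $\chi(q)=1$ if $q$ lies in the core and $\chi(q)=0$ if it is disjoint from the core. Let $S$ be a state in $e$. For each $\beta\ne\alpha$, the state $S$ lies in one action of $\beta$, and both $C_{\odot_\beta}$ and $C_{\odot_\beta^{\mathcal S}}$ are unions of actions of $\beta$. So the other agents contribute a constant $n_S$ to the relevant value on $S$.

That value is therefore $\chi(q)+n_S$ throughout $q\cap S$, which is non-empty by Lemma A.1. Hence
$$q\preceq r\quad\text{iff}\quad\chi(q)\le\chi(r).$$
Since the core is non-empty, the optimal cells are exactly the core cells. This settles the optimality rule.

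If every core cell is good, then any core cell witnesses the general rule for every cell that is not good. If some core cell is not good, then the general rule fails, because nothing is strictly above that cell. ∎

**Proposition A.8 (Completeness).** *Under either rule, for every subformula $\psi$ of $\phi$ and every $x\in W$,*
$$\mathcal M,x\models\psi\quad\text{iff}\quad x\le\psi .$$
*In particular, $\phi$ holds at some index of $\mathcal M$.*

*Proof.* Use induction on $\psi$. Letters are covered by the definition of $\mathcal V$, and Boolean connectives by the fact that $x$ is an atom of $B$.

Consider $G\psi$, where $G$ is $\Box$, $[\alpha]$, or $K_\alpha$, and let $b$ be the corresponding block of $x$. By the induction hypothesis, $G\psi$ holds at $x$ iff $b\le\psi$. If $b\le\psi$, then $x\le b=Gb\le G\psi$. If $x\le G\psi$, then $b\le G\psi\le\psi$, because $G\psi$ is a $G$-fixed member of $B$.

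The case of $\Delta\psi$ follows from Lemma A.7, the induction hypothesis, and Lemma A.5.

Finally, $\phi$ is consistent, so some atom of $B$ lies below it. ∎

***Proof of Theorem 3.2.*** Proposition A.3 shows that (1) implies (2) and (3). If a formula is unprovable, then Proposition A.8, applied to its negation, gives a finite countermodel under both rules. So each of (2) and (3) implies (1).

For decidability, suppose that $\phi$ is consistent and has $n$ subformulas. Then $B_0$ has at most $N=2^{2n}$ atoms $t$. Since $\Diamond$ preserves finite joins, $B$ is generated by these atoms and the elements $\Diamond t$. Thus $|W|\le N2^N$, and $\mathcal M$ has at most $2N2^N$ moments, with values in $\{0,\dots,|Ags|\}$. By soundness, no inconsistent formula has a model. Consistency can therefore be decided by inspecting the finitely many models within these bounds over the letters of $\phi$. ∎

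**Remark A.9 (Infinite sets of formulas).** The completeness proof in [1] concerns single formulas, as does Theorem 3.2. Under the general rule, the construction also yields a model for every consistent set of formulas. Definition A.6 and Lemma A.7 apply to any non-empty set $W$, finite or not, that carries partitions as in Lemma A.4, a valuation, and sets $C_\Delta$ meeting each scope in a non-empty union of cells. These requirements are first-order. By Lemma A.7, so is the truth of a given formula at a point of $W$. Every finite subset of a consistent set holds at a point of such a structure, so by first-order compactness the whole set does.
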